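# Sparse LDL Factors of Sparse Networks: The Worst-Case Tradeoff between Fill-in and Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Writing a precision matrix as $LDL^T$ makes positive definiteness automatic and the log-determinant trivial. However, $L$ can be dense when the precision matrix is sparse. The usual remedy is to reorder the variables and keep only a few entries per column. In this paper, we determine how much this remedy can guarantee. Consider precision matrices of a fixed, sufficiently large degree and condition number $\kappa$, and allow $m$ entries per column on average. Under the best ordering and sparsity pattern, the worst-case inflation of the conditional variances is $\Theta(1+\kappa/\log^2 m)$. The best relative condition number of a sparse LDL approximation obeys the same law up to a factor $(\log\log m)^2$. Thus, whatever the value of $\kappa$, no incomplete Cholesky factorization can guarantee to reduce it by more than $\mathcal O(\log^2 m)$, and nearly this gain is always available. A second construction covers fill-in that is quadratic in the dimension $p$. For every $\gamma>0$, there are bounded-degree models for which $cp^2$ entries reduce the condition number by at most $\mathcal O(p^\gamma)$.

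**Keywords:** Gaussian Graphical Models, LDL Decomposition, Incomplete Cholesky Factorization, Vecchia Approximation, Space Complexity, Lower Bounds.

## 1. Introduction

A Gaussian graphical model with $p$ variables and bounded degree has only $\mathcal O(p)$ parameters. Nevertheless, evaluating its likelihood requires a determinant, and updating its precision matrix $K$ requires preserving positive definiteness. The parameterization $K=LDL^T$ removes both difficulties. Yu et al. (2020) build their variational method BISN on this observation, and earlier methods impose sparsity directly on the triangular factor (Smith and Kohn, 2002; Huang et al., 2006; Tan and Nott, 2018).

The price is fill-in. Yu et al. (2020) identify the dense factor $L$ as the memory bottleneck of BISN, and propose exploiting the sparsity of $K$ as future work. This raises a basic question: how well can a sparse precision matrix be represented by a sparse triangular factor, if the ordering, the pattern, and the entries may all be chosen freely? We divide the relevant literature into exact, structure-specific, and general-purpose results.

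The first group concerns exact elimination. Some sparse graphs produce quadratic fill-in under every ordering (Lipton et al., 1979). Such arguments count nonzero entries without regard to their size, so they do not constrain approximations.

The second group shows that approximation helps greatly when $K$ has additional structure. Modified incomplete factorization reduces the condition number of model elliptic problems from $\kappa$ to $\mathcal O(\sqrt\kappa)$ (Gustafsson, 1978). Precision matrices associated with elliptic Green's functions have accurate, nearly linear-size factors (Schäfer et al., 2021). Graph Laplacians and block diagonally dominant matrices have constant-factor approximations of nearly linear size, even on expanders (Kyng and Sachdeva, 2016; Kyng et al., 2016).

The third group consists of methods that are applied to general matrices, such as incomplete Cholesky factorization (Meijerink and van der Vorst, 1977) and the Vecchia approximation (Vecchia, 1988). Entrywise decay bounds for inverses and their factors support these methods when $\kappa$ is small (Demko et al., 1984; Benzi and Tůma, 2000). To our knowledge, the published literature does not determine the best guarantee that such a method could have. Table 1 compares the available bounds with ours.

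Table 1: Sparse LDL approximation of bounded-degree matrices. All lower bounds cover every ordering.

| Result | Matrices | Entries per column | Relative condition number |
|---|---|---|---|
| Exact elimination | Worst case | $\Theta(p)$ | $1$ |
| Kyng and Sachdeva (2016) | Laplacians | $\mathcal O(\log^3p)$ | At most $3$ |
| Theorem 1 | All | $m$ | $\mathcal O(1+\kappa(\log\log m/\log m)^2)$ |
| Theorem 1 | Worst case | $m$ | $\Omega(1+\kappa/\log^2m)$ |
| Theorem 2 | Worst case | Any $m\le cp$ | $\Omega(\kappa/m^\gamma)$ |

Our main contributions are:

1. We construct bounded-degree models on which every sparse factor, in every ordering, improves the condition number by at most $\mathcal O(\log^2m)$. The bound holds for arbitrarily large $\kappa$, so it excludes crude approximations as well as accurate ones.

2. We prove corresponding upper bounds for all bounded-degree models, with no dependence on $p$. They match up to constants for conditional variances, and up to $(\log\log m)^2$ for the condition number.

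3. We show that a slightly weaker barrier persists up to $cp^2$ entries. Hence, the quadratic storage of an explicit LDL parameterization is unavoidable in general.

The paper is organized as follows. Section 2 formulates the problem. Section 3 gives the upper bounds, and Section 4 constructs the hard models. Section 5 states the resulting tradeoffs, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Directed Approximation of Gaussian Graphical Models

Let $\mathcal K(d,\kappa)$ be the set of symmetric positive definite matrices, of any dimension $p$, with condition number at most $\kappa$ and at most $d$ nonzero off-diagonal entries per row. We assume $d\ge2$, and let $\boldsymbol x\sim\mathcal N(0,K^{-1})$. For $j\notin S$, the Schur complement formula gives

$$\frac1{\operatorname{Var}(x_j\mid \boldsymbol x_S)}=\min\{v^TKv:\ v_j=1,\ v_S=0\}.\tag{1}$$

A *pattern* consists of an ordering of the variables and parent sets $\mathrm{pa}(j)\subseteq\mathrm{past}(j)$, where $\mathrm{past}(j)$ is the set of variables preceding $j$. It is *$m$-sparse* if $\sum_j|\mathrm{pa}(j)|\le mp$. We measure its statistical cost by

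$$\rho_j=\frac{\operatorname{Var}(x_j\mid \boldsymbol x_{\mathrm{pa}(j)})}{\operatorname{Var}(x_j\mid \boldsymbol x_{\mathrm{past}(j)})},\qquad \nu(K,m)=\min_{m\text{-sparse patterns}}\ \max_j\rho_j.\tag{2}$$

Note that $1\le\rho_j\le\kappa$.

Next, consider matrices $M$ that equal $LDL^T$ after a simultaneous permutation of rows and columns. Here $D$ is positive diagonal, and $L$ is unit lower triangular with at most $mp$ nonzero off-diagonal entries. Define

$$\tau(K,m)=\inf\{t:\ K\preceq M\preceq tK\text{ for some such }M\}.\tag{3}$$

This is the best condition number that an incomplete Cholesky preconditioner of this size can attain. It allows every reordering, dropping rule, scaling, and diagonal modification, at unlimited computational cost.

**Proposition 1** *We have $\nu(K,m)\le\tau(K,m)$. Moreover, for any pattern, the minimum of $\mathbb{KL}[\mathcal N(0,K^{-1})\,|\,Q]$ over all Bayesian networks $Q$ with these parent sets, Gaussian or not, is $\frac12\sum_j\log\rho_j$.*

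**Proof** See Appendix A. ■

Below, $c$ and $C$ denote positive constants that may change between occurrences. They depend only on $d$ in Section 3, are absolute in Section 4.1, and depend only on $\gamma$ in Section 4.2. Norms are Euclidean or spectral.

## 3. Sparse Factors for Arbitrary Sparse Networks

### 3.1. Local Regression

To control conditional variances, it suffices to regress each variable on its nearby predecessors. The proof uses the IMS localization formula from spectral theory (see Simon, 1983).

**Proposition 2** *Let $K\in\mathcal K(d,\kappa)$ and let $R\ge1$ be an integer. For every ordering, there are parent sets of size at most $d^R$ such that $\rho_j\le1+3\kappa/R^2$ for all $j$.*

**Proof** See Appendix B. ■

### 3.2. Ordering by Paving

Proposition 2 does not bound $\tau$, since the errors of different columns may accumulate. We control this accumulation by eliminating large, nearly diagonal blocks. Block elimination of this kind appears in Kyng et al. (2016), and Oswald and Zhou (2017) use paving to choose orderings for SOR iterations.

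**Proposition 3** *Let $K\in\mathcal K(d,k)$ with $k\ge2$. Then $\tau(K,m)\le5$ whenever $m\ge k^{C\sqrt k}$.*

**Proof** See Appendix C. ■

## 4. Networks without Good Sparse Factors

Both constructions have the form $K=H^TH+\delta I$, where $H$ is sparse and has a large kernel. By (1), a short kernel vector that equals one at $j$ and vanishes on $\mathrm{pa}(j)$ certifies that the parents predict $x_j$ poorly. For every ordering, we must find such vectors at variables that the whole past predicts well.

### 4.1. Networks of Orthogonal Gates

Fix $q=2^{24}$, and let $O$ be a $q\times q$ orthogonal Hadamard matrix, with entries $\pm q^{-1/2}$. Consider a directed graph on $n$ vertices, called *gates*, each with $q$ incoming and $q$ outgoing edges, called *wires*. Number the wires at each gate arbitrarily. The $p=qn$ variables are indexed by the wires. For a wire $e$ leaving gate $g$, define

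$$(Bv)_e=v_e-(Ov_{\mathrm{in}(g)})_e.\tag{4}$$

Thus $B$ is the identity minus an orthogonal matrix. Scattering networks of this type are familiar in physics (Chalker and Coddington, 1988).

Let $H$ be $B$ with the rows in a set $Z$ deleted, and put

$$K=H^TH+\delta I,\qquad\delta=4/(\kappa-1).\tag{5}$$

Then $\|H\|\le2$ and $K\in\mathcal K(3q,\kappa)$.

**Proposition 4** *Let $m\ge3$, $\kappa\ge\max(2,\log^2m)$, and $n\ge m^{C\log\kappa}$. The graph and $Z$ can be chosen so that every $m$-sparse pattern has at least $cp/\log m$ variables satisfying*

$$\operatorname{Var}(x_j\mid \boldsymbol x_{\mathrm{past}(j)})\le C\log m,\qquad \operatorname{Var}(x_j\mid \boldsymbol x_{\mathrm{pa}(j)})\ge\frac{c\kappa}{\log m}.\tag{6}$$

**Proof** See Appendix E. ■

The proof builds waves whose energy spreads like a random walk, and steers them around obstacles that the walk rarely meets. One wave avoids the parents and is absorbed at $Z$. This gives an approximate kernel vector. A second wave avoids $Z$ and is absorbed by earlier variables. This gives an accurate regression on the past.

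### 4.2. Networks of Sparse Constraints

Proposition 4 requires $p$ to be much larger than $m$. The next construction allows $m$ to be proportional to $p$. It uses a real low-density parity-check matrix, and its peeling step is related to the analyses of Guruswami et al. (2008, 2022).

**Proposition 5** *For every $\gamma>0$, there is a degree $d$ with the following property. For every sufficiently large $p$ divisible by $400$ and every $\kappa\ge2$, there is a $p\times p$ matrix $K\in\mathcal K(d,\kappa)$ such that, for all $1\le m\le cp$, every $m$-sparse pattern has at least $p/3200$ variables satisfying*

$$\operatorname{Var}(x_j\mid \boldsymbol x_{\mathrm{past}(j)})\le C,\qquad \operatorname{Var}(x_j\mid \boldsymbol x_{\mathrm{pa}(j)})\ge c\kappa m^{-\gamma}.\tag{7}$$

**Proof** See Appendix F. ■

## 5. Tradeoff Analysis and Space Complexity

Combining Propositions 1–4 gives the main result.

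**Theorem 1** *There is an absolute constant $d_0$ such that, for every $d\ge d_0$, $\kappa\ge2$, and $m\ge3$,*

$$c\Big(1+\frac{\kappa}{\log^2m}\Big)\le\sup_{K\in\mathcal K(d,\kappa)}\nu(K,m)\le C\Big(1+\frac{\kappa}{\log^2m}\Big),\tag{8}$$

$$c\Big(1+\frac{\kappa}{\log^2m}\Big)\le\sup_{K\in\mathcal K(d,\kappa)}\tau(K,m)\le C\Big(1+\frac{\kappa(\log\log m)^2}{\log^2m}\Big).\tag{9}$$

*Here $c$ is absolute and $C$ depends only on $d$. The lower bounds are attained in dimension $m^{\mathcal O(\log\kappa)}$.*

**Proof** Take $d_0=3q$. The lower bounds are trivial if $\kappa<\log^2m$. Otherwise, they follow from Propositions 1 and 4.

For bounded $m$, both upper bounds follow by taking $M$ proportional to $I$. For larger $m$, Proposition 2 with $R=\lfloor\log_dm\rfloor$ gives (8).

For (9), scale $K$ to have norm one, and set $k=c'(\log m/\log\log m)^2$. Then

$$K+I/k\in\mathcal K(d,k+1),\qquad K\preceq K+I/k\preceq(1+\kappa/k)K.$$

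If $c'$ is small enough, Proposition 3 applies to $K+I/k$. Hence $\tau(K,m)\le5(1+\kappa/k)$. ■

The standard cost bound for preconditioned conjugate gradients is proportional to $mp\sqrt\tau$. By (9), its worst-case value is at least $cp\sqrt\kappa\,m/\log m$. Therefore, no fill-in budget $m$ improves the order of the unpreconditioned guarantee $p\sqrt\kappa$.

The next theorem follows immediately from Propositions 1 and 5.

**Theorem 2** *For every $\gamma>0$, there are $d$ and $c>0$ such that the following holds for all large $p$ divisible by $400$ and all $\kappa\ge2$. Some $p\times p$ matrix $K\in\mathcal K(d,\kappa)$ satisfies*

$$\tau(K,m)\ge c\kappa m^{-\gamma},\qquad \mathbb{KL}[\mathcal N(0,K^{-1})\,|\,Q]\ge\frac{p}{6400}\log(c\kappa m^{-\gamma})\tag{10}$$

*for every $1\le m\le cp$ and every Bayesian network $Q$ on these variables with at most $mp$ edges.*

For example, take $\kappa=p^{2\gamma}$. The true model has $\mathcal O(p)$ parameters, yet every LDL model with at most $cp^2$ entries has KL error $\Omega(p\log p)$. The same error is incurred by every estimate, and every draw from a variational posterior, restricted to such factors. This holds for any sample size.

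## 6. Conclusion and Future Work

We determined the worst-case value of sparsity in an LDL factor: $m$ entries per column improve the conditioning by a factor $(\log m)^{2+o(1)}$. In particular, the guarantees known for Laplacians do not extend to general sparse precision matrices, even in a much weaker form. A subquadratic-memory version of BISN that covers all sparse models must avoid storing $L$ explicitly.

Several questions remain. There is a gap of $(\log\log m)^2$ in (9), and Proposition 3 is an existence result with no running time claim. The degrees in our constructions are very large, and we have not optimized them. We also do not know whether $m^\gamma$ in Theorem 2 can be replaced by a power of $\log m$. Finally, the lower bounds do not cover products of several sparse factors or models with auxiliary variables.

## Appendix A. Proof of Proposition 1

Suppose $K\preceq M\preceq tK$ and, after relabeling, $M=LDL^T$. Order the variables by decreasing index, and let $\mathrm{pa}(j)=\{i>j:L_{ij}\ne0\}$.

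Under $\mathcal N(0,M^{-1})$, the coordinates of $L^T\boldsymbol x$ are independent. Hence, the two conditional variances in (2) coincide under this law. By (1), each conditional variance under $M$ is between $1/t$ and $1$ times its value under $K$. Thus $\rho_j\le t$.

For the second claim, apply the chain rule for KL divergence. Its $j$-th term is minimized by the true conditional law of $x_j$ given its parents. The minimum is the conditional mutual information $I(x_j;\boldsymbol x_{\mathrm{past}(j)}\mid\boldsymbol x_{\mathrm{pa}(j)})=\frac12\log\rho_j$.

## Appendix B. Proof of Proposition 2

Scale $K$ to have norm one. Let $\mathrm{pa}(j)$ consist of the predecessors at graph distance less than $R$ from $j$. There are at most $d^R$ of them. Put

$$\phi_i=\frac\pi2\min\{\operatorname{dist}(i,j)/R,1\},\qquad U=\operatorname{diag}(\cos\phi_i),\qquad V=\operatorname{diag}(\sin\phi_i).$$

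The entries of $UKU+VKV$ are $K_{il}\cos(\phi_i-\phi_l)$. Therefore,

$$UKU+VKV=K-\big(1-\cos\tfrac{\pi}{2R}\big)K',$$

where $K'$ keeps the entries joining the spheres of radii $r$ and $r+1$ around $j$, for $0\le r<R$. Separating even and odd $r$ shows that $\|K'\|\le2$.

Let $v$ attain (1) for $S=\mathrm{pa}(j)$. Then $Uv$ equals one at $j$ and vanishes on the whole past. Moreover,

$$(Uv)^TK(Uv)\le v^TKv+\frac{\pi^2}{4R^2}\|v\|^2\le\Big(1+\frac{3\kappa}{R^2}\Big)v^TKv.$$

Applying (1) again proves the claim.

## Appendix C. Proof of Proposition 3

We use the paving theorem (Marcus et al., 2015). For $0<\epsilon<1$, the indices of a symmetric zero-diagonal matrix of norm at most one can be partitioned into $\mathcal O(\epsilon^{-4})$ sets whose principal submatrices have norm at most $\epsilon$.

Scale the spectrum of $K$ into $[1/k,1]$. All principal submatrices and Schur complements then have spectrum in this interval.

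We eliminate blocks $F_1,F_2,\ldots$ successively. At step $i$, pave the off-diagonal part of the current Schur complement with $\epsilon=1/(2k)$, and let $F_i$ be the largest part. Each step removes at least a fraction $c/k^4$ of the remaining variables, so

$$|F_i|\le p\,e^{-c(i-1)/k^4}.\tag{11}$$

Let $P_i$ be the pivot block and $D_i$ its diagonal. By construction, $\frac12D_i\preceq P_i\preceq\frac32D_i$. Block elimination gives $K=L\operatorname{diag}(P_i)L^T$, where $L$ has identity diagonal blocks. With $D=\operatorname{diag}(D_i)$, we obtain

$$\tfrac23K\preceq LDL^T\preceq2K.\tag{12}$$

Write $T=F_1\cup\dots\cup F_i$. Below the diagonal, block column $i$ of $L$ consists of the $F_i$-columns of $K_{T^cT}K_{TT}^{-1}$. By Chebyshev approximation, there is a polynomial of degree $r_i\le C\sqrt k\log(ki)$ within $1/(10ki)$ of $1/t$ on $[1/k,1]$. Replace $K_{TT}^{-1}$ by this polynomial in $K_{TT}$, and call the resulting factor $\hat L$. Then

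$$\|\hat L-L\|^2\le\sum_{i\ge1}(10ki)^{-2}\le(0.13/k)^2.$$

Since $D\preceq I$ and $LDL^T\succeq\frac{2}{3k}I$, every $v$ satisfies

$$\|D^{1/2}(\hat L-L)^Tv\|\le0.12\,\|D^{1/2}L^Tv\|.$$

By (12), the condition number of $\hat LD\hat L^T$ relative to $K$ is at most $3(1.12/0.88)^2<5$.

Each column in block $i$ is supported within graph distance $r_i+1$ of its pivot. By (11), the number of nonzero entries is at most

$$p\sum_{i\ge1}e^{-c(i-1)/k^4}(ki)^{C\sqrt k}\le p\,k^{C'\sqrt k}.$$

## Appendix D. Properties of Random Biregular Graphs

Consider a uniformly random simple bipartite graph with fixed degrees $k\ge a\ge3$ on its two sides and $N_0\to\infty$ vertices. With probability tending to one, it has the following properties.

**(R1)** Apart from the top singular value $\sqrt{ak}$, all singular values of its biadjacency matrix are at most $\sqrt{k-1}+\sqrt{a-1}+o(1)$. If $k>a$, this matrix has full rank, and its singular values are at least $\sqrt{k-1}-\sqrt{a-1}-o(1)$.

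**(R2)** For some $c_0=c_0(a,k)>0$, every set of $t\le c_0N_0$ vertices spans at most $3t/2$ edges.

Property (R1) is Theorem 4 of Brito et al. (2022). For (R2), use the configuration model, which is simple with probability bounded away from zero. A fixed set violates (R2) with probability at most $2^{kt}(Ct/N_0)^{3t/2}$. There are at most $(eN_0/t)^t$ such sets, and $\sum_{1\le t\le c_0N_0}(C\sqrt{t/N_0})^t=o(1)$ for small $c_0$.

## Appendix E. Proof of Proposition 4

View a random $q$-regular bipartite graph on $n+n$ vertices as a directed graph on $n$ gates, and assume (R1) and (R2). The *forward walk* follows a uniformly random outgoing wire. The *backward walk* follows a uniformly random incoming wire. Their transition matrices $W$ and $W^T$ are doubly stochastic and have norm at most $2/\sqrt q$ on $\mathbf 1^\perp$. Set $\theta=1/(24\sqrt q)$.

### E.1. Closed Sets and Absorbing Sets

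A gate is *$t$-exposed* to a set of gates $X$ if its forward or backward walk visits $X$ during steps $1,\ldots,t$ with probability greater than $\theta$. We call $X$ *$t$-closed* if no gate outside $X$ is $t$-exposed to it.

**Lemma 1** *There is an absolute $c_1\in(0,1/100)$ with the following property. Grow $X$ from the empty set by adding, in any order, arbitrary gates (seeds) and gates that are $t$-exposed to the current set. If at most $c_1n/t$ seeds are used, then $|X|$ never exceeds twice the number of seeds.*

**Proof** We first show that if $|X|\le3c_1n/t$, then at most $|X|/2$ gates are exposed to $X$. The vector of forward hitting probabilities is bounded entrywise by

$$W\mathbf 1_X+\frac{t|X|}n\mathbf 1+w,\qquad w=\sum_{k=2}^tW^k\Big(\mathbf 1_X-\frac{|X|}n\mathbf 1\Big).$$

The middle term is at most $\theta/3$ for small $c_1$.

Since $\|w\|\le8\sqrt{|X|}/q$, at most $576^2|X|/q\le|X|/8$ entries of $w$ exceed $\theta/3$.

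If the first term exceeds $\theta/3$ at a gate, that gate sends more than $\sqrt q/72>24$ wires into $X$. Any $\lceil|X|/8\rceil$ such gates would give more than $3|X|$ edges on at most $2|X|$ vertices, contradicting (R2).

Thus at most $|X|/4$ gates are exposed in the forward direction. The backward direction is identical.

Now consider the first time that $|X|$ exceeds twice the number of seeds. Then $|X|\le3c_1n/t$, and every non-seed is exposed to $X$. So at most half of $X$ consists of non-seeds, a contradiction. ■

A *matching* is a set of wires with distinct heads and distinct tails.

**Lemma 2** *There is an absolute $C_0\ge1$ with the following property. Let $A$ be a nonempty matching and $t=\lceil C_0n/|A|\rceil$. Let $E(A)$ be the set of gates whose forward or backward walk avoids $A$ for $t$ steps with probability greater than $1/2$. Then $|E(A)|\le c_1n/(2t)$.*

**Proof** Let $W_A$ be the part of $W$ carried by $A$. Then $\|W_A\|=1/q$ and $\|W_A\mathbf 1\|=\|W_A^T\mathbf 1\|=\sqrt{|A|}/q$. Write the forward avoidance probabilities as $(W-W_A)^k\mathbf 1=\mu_k\mathbf 1+w_k$, with $w_k\perp\mathbf 1$. We have

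$$\|w_{k+1}\|\le\frac3{\sqrt q}\|w_k\|+\frac{\mu_k\sqrt{|A|}}q,\qquad \Big|\mu_{k+1}-\mu_k+\frac{\mu_k|A|}{qn}\Big|\le\frac{\sqrt{|A|}\,\|w_k\|}{qn}.$$

Starting from $\mu_0=1$ and $w_0=0$, induction gives

$$\|w_k\|\le\tfrac12\mu_k\sqrt{|A|},\qquad \tfrac12\mu_k\le\mu_{k+1}\le\Big(1-\frac{|A|}{2qn}\Big)\mu_k.$$

Hence $\mu_t\le e^{-C_0/(2q)}\le1/4$ for large $C_0$. At most $16\|w_t\|^2\le4e^{-C_0/q}|A|$ avoidance probabilities then exceed $1/2$. The same holds backward. Finally, choose $C_0$ so that $8e^{-C_0/q}\le c_1/(4C_0)$. ■

Suppose $X\supseteq E(A)$ is $t$-closed. Start either walk outside $X$, and stop it when it enters $X$ or crosses $A$. In each period of $t$ steps, it enters $X$ with probability at most $\theta$ and survives with probability at most $1/2$. Therefore,

$$\Pr(\text{the stopped walk enters }X)\le2\theta,\qquad \mathbb E[\text{number of steps}]\le2t.\tag{13}$$

### E.2. Steering a Wave

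Lift a wire $j$ to the universal covering tree of the underlying undirected multigraph. Removing $j$ leaves two half-trees, each rooted at an end of $j$, at depth zero.

Every gate has an *entry wire* leading toward $j$. It has $q$ *front children*, on the side of the gate opposite to the entry wire, and $q-1$ *side children*. The *outward walk* repeatedly moves to a uniformly random front child. It projects to the forward or the backward walk.

Declare some gates *blocked* and some wires *absorbing*. The outward walk stops when it enters a blocked gate, which we call a *collision*, or crosses an absorbing wire.

A *wave* assigns to each gate $g$ an input vector $u_g\in\mathbb R^q$ and the output vector $Ou_g$. Each wire thus receives one value from its head and one from its tail.

**Lemma 3** *Suppose that the root of a half-tree is unblocked. Suppose also that every unblocked gate has collision probability at most $4\theta$, expected walk length at most $T$, and at most $4\theta q$ blocked side children. Then there is a wave on the half-tree such that:*

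1. *the root assigns the value $1$ to $j$;*
2. *the two values agree on each non-absorbing wire of the half-tree;*
3. *both values vanish on each wire of the half-tree with a blocked end;*
4. *$\sum_g\|u_g\|^2\le4T$, and the gates at depth $k$ contribute at most $4Te^{-k/(2T)}$.*

**Proof** We first solve the problem at one unblocked gate. Suppose that its entry wire is input $i$. If it is an output, use $O^T$ in place of $O$.

Let $I$ consist of $i$ and the inputs leading to blocked children. Let $J$ consist of the outputs leading to blocked children. The hypotheses give $|I|,|J|\le s:=\sqrt q/3$. Thus $\|O_{JI}\|^2\le|I||J|/q\le1/9$. Define

$$z=-(\mathrm{Id}-O_{JI}O_{JI}^T)^{-1}O_{Ji},\qquad u=e_i+\Pi_{I^c}O^Tz,$$

where $z$ is extended by zero outside $J$ and $\Pi$ denotes coordinate projection. Then $u_i=1$, $u_{I\setminus\{i\}}=0$, and $(Ou)_J=0$. Also $\|z\|\le\frac98\sqrt{|J|/q}$.

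For $o\notin J$, we have $(Ou)_o=O_{oi}-(O\Pi_IO^Tz)_o$. The last term has magnitude at most $|I|\,\|z\|_1/q\le2s|J|q^{-3/2}$. Consequently,

$$\|u-e_i\|^2\le\frac{2|J|}q,\qquad \|u\|^2\le2,\qquad (Ou)_o^2\le\frac1q\Big(1+\frac{5s|J|}q\Big).\tag{14}$$

We now build the wave outward. The root has amplitude $\xi=1$. A gate with amplitude $\xi_g$ uses $\xi_g$ times its local solution. Call a child *active* if it is unblocked and its entry wire is not absorbing. An active child takes the value on its entry wire as its amplitude. All other children, and their descendants, have amplitude zero. Properties 1–3 follow.

For an unblocked gate, let $h(g)$ be its collision probability and $\ell(g)$ its expected walk length. Define

$$\Phi(g)=\ell(g)/T+14s\,h(g)\le2.$$

Conditioning on the first step gives

$$\Phi(g)=\frac1T+\frac{14s|J|}q+\frac1q\sum_{g'\text{ active front child}}\Phi(g').$$

By (14) and $\Phi\le2$,

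$$\sum_{g'\text{ active child}}\xi_{g'}^2\Phi(g')\le\xi_g^2\bigg[\frac1q\sum_{g'\text{ active front child}}\Phi(g')+\frac{(10s+4)|J|}q\bigg]\le\xi_g^2\Big(\Phi(g)-\frac1T\Big).$$

Let $\mathcal E_k$ be the sum of $\xi_g^2\Phi(g)$ over unblocked gates at depth $k$. Then $\mathcal E_0\le2$ and

$$\mathcal E_{k+1}\le \mathcal E_k-\frac1T\sum_{\text{depth }k}\xi_g^2\le\Big(1-\frac1{2T}\Big)\mathcal E_k.$$

Hence $\sum_g\xi_g^2\le2T$, and depth $k$ contributes at most $T\mathcal E_k\le2Te^{-k/(2T)}$. Property 4 follows because $\|u_g\|^2\le2\xi_g^2$. ■

### E.3. Choice of the Network and the Variables

Set

$$R=\lceil C_1\log m\rceil,\qquad b=\Big\lfloor\frac{c_1n}{4R}\Big\rfloor,\qquad t_1=\Big\lceil\frac{C_0n}b\Big\rceil.$$

Let $Z$ be any matching of size $\lfloor c_1n/(2t_1)\rfloor$. It exists because a regular bipartite graph has a perfect matching. Set

$$t_2=\lceil C_0n/|Z|\rceil,\qquad T=2t_2,\qquad\Lambda=\lceil2T\log(16T/\delta)\rceil.$$

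The quantities $n/b$, $t_1$, and $t_2$ are all $\Theta(R)$, and $t_1\le t_2$. Choose the absolute constant $C_1$ so that $10mp/b<2^R$. Since $\kappa\ge\max(2,\log^2m)$, we have $\Lambda=\mathcal O(\log m\log\kappa)$.

Call a wire *tree-like* if the gates within distance $\Lambda+1$ of it induce a tree. Exploring this neighborhood in the configuration model exposes at most $(2q)^{\Lambda+3}$ wires. It therefore finds a cycle with probability $\mathcal O((2q)^{2\Lambda+6}/n)$. For $n\ge m^{C\log\kappa}$, Markov's inequality lets us fix a graph that satisfies (R1) and (R2) and has at most $b/10$ wires that are not tree-like. This fixes $K$.

Now take any $m$-sparse pattern. Scan the wires in its order, starting with $X=\emptyset$. Call a wire *fresh* if neither end lies in the current $X$. After each fresh wire, add its ends as seeds, and then add exposed gates until $X$ is $R$-closed. Stop after $2b$ fresh wires.

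By Lemma 1, $|X|\le8b<n/2$ throughout. Every scanned wire has an end in $X$, but fewer than $n/2$ gates cannot touch all $qn$ wires. So the scan does find $2b$ fresh wires. No two of them share a gate.

Let $A$ be the first $b$ fresh wires. Lemmas 1 and 2 provide two sets, each of size at most $b/10$:

- a $t_1$-closed set $X_A$ containing $E(A)$ and all tails of wires in $Z$;
- a $t_2$-closed set $X_Z$ containing $E(Z)$.

Among the last $b$ fresh wires, discard those that touch $X_A$ or $X_Z$, are not tree-like, or have more than $10mp/b$ parents. At least $b/2\ge cp/\log m$ wires remain.

Fix one of them, $j$, and let $X_j$ be the set $X$ just before $j$ was scanned. This set is $R$-closed, contains an end of every wire in $\mathrm{past}(j)$, and contains neither end of $j$.

Below, we set each wave to zero beyond depth $\Lambda$ and regard it as a wave on the finite graph. By property 4, the discrepancies created by this truncation have total squared size at most

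$$16Te^{-\Lambda/(2T)}\le\delta,\tag{15}$$

even when both half-trees are used.

### E.4. Prediction from the Past

Use the half-tree at the head of $j$. Block the lifts of $X_A$, and make the lifts of $A$ absorbing. By (13) and the closedness of $X_A$, Lemma 3 applies.

Let $y_e$ be the value of the truncated wave at the tail of $e$. Then $\|y\|^2\le4T$ and $y_Z=0$. By (4), $(B^Ty)_e$ is the tail value minus the head value. Viewing $y$ as indexed by the rows of $H$, we obtain

$$H^Ty=-e_j+w+r,$$

where $w$ is supported on $A\subseteq\mathrm{past}(j)$ and $\|r\|^2\le\delta$. Since $HK^{-1}H^T\preceq I$ and $K^{-1}\preceq I/\delta$,

$$\operatorname{Var}(x_j\mid\boldsymbol x_{\mathrm{past}(j)})\le\operatorname{Var}(x_j-w^T\boldsymbol x)\le2\|y\|^2+2\|r\|^2/\delta\le9T.\tag{16}$$

### E.5. Prediction from the Parents

Use both half-trees, and make the lifts of $Z$ absorbing. For each parent wire in the tree-like neighborhood of $j$, mark its deeper end if that end has depth greater than $R$. Define

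$$\psi(g)=\sum_{g'\text{ marked, in the subtree of }g}2^{-\operatorname{dist}(g,g')}.$$

Block three kinds of gates:

1. all lifts of $X_Z$;
2. the lifts of $X_j$ at depth at most $R$;
3. all gates with $\psi(g)\ge1$.

Both roots are unblocked, since they avoid $X_Z\cup X_j$ and $|\mathrm{pa}(j)|2^{-R}<1$. We check the hypotheses of Lemma 3 at an unblocked gate $g$.

By (13), the first kind contributes collision probability at most $2\theta$, and the expected walk length is at most $T$. Additional blocked gates only shorten the walk. By closedness, at most $\theta q$ side children are of this kind.

The second kind contributes nothing if $g$ has depth greater than $R$. Otherwise, $g$ projects outside $X_j$. Closedness then gives collision probability at most $\theta$ and at most $\theta q$ blocked side children.

For the third kind, consider the first such gates $g'$ on the paths descending from $g$. Their subtrees are disjoint, so

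$$\sum_{g'}2^{-\operatorname{dist}(g,g')}\le\psi(g)<1.$$

Thus at most one of them is a child. The walk reaches one with probability at most $\sum_{g'}q^{-\operatorname{dist}(g,g')}\le2/q\le\theta$.

Lemma 3 therefore applies to both halves. Let $v_e$ be the value of the truncated wave at the head of $e$. Then $v_j=1$ and $\|v\|^2\le8T$. Every parent wire in the neighborhood has a blocked end of the second or third kind, so $v_{\mathrm{pa}(j)}=0$.

Outside $Z$, head and tail values differ only because of truncation. Hence $\|Hv\|^2\le\delta$ by (15), and (1) gives

$$\operatorname{Var}(x_j\mid\boldsymbol x_{\mathrm{pa}(j)})\ge\frac1{\delta+8T\delta}\ge\frac1{9T\delta}.\tag{17}$$

Since $T=\Theta(\log m)$ and $\delta=\Theta(1/\kappa)$, equations (16) and (17) prove (6).

## Appendix F. Proof of Proposition 5

Let $a$ be a large integer depending on $\gamma$. Put $k=400a$, $N=p/400$, and $\epsilon=10^{-8}$. Take $H\in\{0,1\}^{N\times p}$ with column sums $a$ and row sums $k$, satisfying (R1) and (R2). Set

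$$K=H^TH+\delta I,\qquad\delta=ak/(\kappa-1).$$

Then $K\in\mathcal K(ak,\kappa)$. We call the rows *checks*, and write $\partial$ for neighborhoods in the bipartite graph. A set is *small* if its size is at most a sufficiently small constant times $p$.

By (R1), $HH^T\succeq0.9kI$ and $\|H-(k/p)\mathbf 1\mathbf 1^T\|\le1.05\sqrt k$. We need three further facts.

**(a)** A submatrix with a small set of rows or of columns has squared norm at most $1.2k$.

**(b)** If no edge joins a set of checks $\Gamma$ to a set of variables $V$, then $|\Gamma||V|\le1.11p^2/k$.

**(c)** For a small set of checks $\Gamma$, at most $6|\Gamma|$ edges join $\Gamma$ to variables having two or more neighbors in $\Gamma$.

Facts (a) and (b) follow from the preceding norm bound. For (c), if there are $f$ such edges, then there are at most $f/2$ such variables. Thus (R2) gives $f\le\frac32(|\Gamma|+f/2)$.

Call a set of variables $V$ *stable* if every check has either no neighbor or at least $\epsilon k$ neighbors in $V$.

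**Lemma 4** *In every ordering, all but at most $N/4$ variables $j$ belong to a stable set disjoint from $\mathrm{past}(j)$.*

**Proof** Start with all variables in $V$, and remove them in order. After each removal, restore stability as follows. While some check has a positive number of neighbors in $V$ that is less than $\epsilon k$, discard those neighbors. Every variable still present at its turn has the required property.

A check triggers a discard at most once, and afterwards has no neighbor in $V$. By (b), at most $3552p/k$ checks trigger while $|V|\ge N/8$. Up to and including the step at which $|V|$ drops below $N/8$, we therefore discard at most $3552\epsilon p+\epsilon k\le N/8$ variables. Fewer than $N/8$ variables remain after that step. ■

**Lemma 5** *Let $V$ be stable, $j\in V$, $S\cap V=\emptyset$, and $|S|\le cp$. There is $v\in\ker H$ with $v_j=1$, $v_S=0$, and $\|v\|^2\le C(|S|+1)^\gamma$.*

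**Proof** Put $S'=S\cup\{j\}$. For $y\in\mathbb R^N$, let $\eta$ be the norm of $H^Ty$ outside $S'$. It suffices to show that

$$|(H^Ty)_j|\le C|S'|^{\gamma/2}\eta\quad\text{for all }y.\tag{18}$$

Indeed, (18) makes $(H^Ty)_j$ a bounded linear functional of the coordinates outside $S'$. Represent this functional by $-v$ on those coordinates, and set $v_j=1$ and $v_S=0$. Then $v^TH^Ty=0$ for every $y$, as required.

*Step 1: control $y$ outside a small set.* Start with $\Gamma=\emptyset$. Repeatedly add a check having more than $k/2$ neighbors in $S'\cup\partial\Gamma$. While $\Gamma$ is small, (c) gives

$$k|\Gamma|/2\le a|S'|+6|\Gamma|.$$

The process therefore stops with $|\Gamma|<|S'|$. Put $U=S'\cup\partial\Gamma$, and let $z$ be $y$ with its entries in $\Gamma$ set to zero.

Let $H_U$ consist of the columns in $U$. The diagonal entries of $H_UH_U^T$ outside $\Gamma$ are at most $k/2$. Its off-diagonal part is nonnegative and is dominated entrywise by the principal submatrix of $HH^T-kI$ on the small set $\partial U$. By (a) and the Perron–Frobenius theorem, that part has norm at most $0.2k$.

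Since $H^Ty=H^Tz$ outside $U$, we get

$$\eta^2\ge\|H^Tz\|^2-\|H_U^Tz\|^2\ge0.2k\|z\|^2.\tag{19}$$

*Step 2: peel the small set.* Let $\Gamma_0=\Gamma\cap\partial V$. Given $\Gamma_i$, call a variable *private* if it lies in $V\setminus\{j\}$ and has exactly one neighbor in $\Gamma_i$. Let $\Gamma_{i+1}$ consist of the checks in $\Gamma_i$ with fewer than $\epsilon k/2$ private neighbors.

By stability, each of these checks has at least $\epsilon k/4$ neighbors shared with other checks in $\Gamma_i$. Hence (c) gives

$$|\Gamma_{i+1}|\le\frac{24}{\epsilon k}|\Gamma_i|.\tag{20}$$

Let $t_i$ be the norm of $y$ on $\partial V\setminus\Gamma_i$. By (19), $t_0\le\sqrt{5/k}\,\eta$. Restrict $H^Ty$ to the private neighbors of $\Gamma_i\setminus\Gamma_{i+1}$. These variables form a small set outside $S'$, and all their checks lie in $\partial V$. Fact (a) therefore yields

$$\sqrt{\epsilon k/2}\,\|y_{\Gamma_i\setminus\Gamma_{i+1}}\|\le\eta+1.1\sqrt k\,t_i.$$

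It follows that

$$t_{i+1}+\eta/\sqrt k\le(2/\sqrt\epsilon)(t_i+\eta/\sqrt k).$$

By (20), $\Gamma_i$ is empty after at most $1+\log|S'|/\log(\epsilon k/24)$ steps. Choose $a$ so large that $(\epsilon k/24)^{\gamma/2}\ge2/\sqrt\epsilon$. Then $\|y_{\partial V}\|\le C|S'|^{\gamma/2}\eta$. All checks of $j$ lie in $\partial V$, so (18) follows. ■

It remains to bound the variances given the past. We use integrality of a determinant, in the spirit of Lück (1994).

Let $\pi_j$ be the squared distance from column $j$ of $H$ to the span of the later columns. By (1),

$$1/\operatorname{Var}(x_j\mid\boldsymbol x_{\mathrm{past}(j)})\ge\pi_j.$$

Exactly $N$ of the $\pi_j$ are nonzero. Their product is the Gram determinant of linearly independent integer vectors, so it is at least one. Each $\pi_j$ is at most $a$. Thus at least $N/2$ of them are at least $1/a$.

Remove the exceptions of Lemma 4, and the at most $N/8$ variables having more than $3200m$ parents. At least $N/8=p/3200$ variables remain. Each has variance at most $a$ given its past. By Lemma 5 and (1), each has variance at least $1/(C\delta m^\gamma)$ given its parents. This proves (7).
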